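# Efficient Tensor Ring Completion Needs r⁴ Measurements under the Tensor PCA Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tensor ring of order $K$, mode size $d$ and rank $r$ has $Kdr^2$ parameters, while its tensor train representation has about $Kdr^4$. This paper asks whether a polynomial-time algorithm can exploit the saving. Assuming the tensor PCA conjecture, we prove that every such algorithm needs $\min\{d^K,r^4\}^{1-o(1)}$ measurements to do noticeably better than the zero estimator. The bound holds for arbitrary adaptive linear measurements and for noise smaller than any inverse polynomial. It also bounds the size of any representation that can be computed efficiently from the whole tensor. A sampled tensor train algorithm matches it when $Kd=r^{o(1)}$. In that regime the efficient sample complexity is $r^{4+o(1)}$, although $r^{2+o(1)}$ entries suffice statistically. The proof rests on a noise amplification theorem: a nearly noiseless order-$k$ tensor of side $n$ and CP rank $n^{k/2+\epsilon}$ can be computationally indistinguishable from a tensor that consists almost entirely of independent Gaussian noise.

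**Index Terms.** Tensor completion, tensor ring decomposition, adaptive sampling, tensor PCA, average-case reduction.

## I. Introduction

Tensors of high order have too many entries to be observed in full, and completion methods compensate by assuming a compact format. The tensor train (TT) format [2] writes each entry as a product of matrices with open ends. The tensor ring (TR) format [3] closes the product with a trace. Opening a ring of rank $r$ gives a train of rank $r^2$, so the ring can be smaller by a factor of about $r^2$. This economy motivates TR completion [4], [5].

Qiu, Zhou, Zhao and Xie [1] analyzed noisy TR completion for bounded tensors with $D=d^K$ entries. Their estimator penalizes the nuclear norms of circular unfoldings and uses about $r^2Kd^{\lceil K/2\rceil}$ uniform samples. They note that this exceeds the $Kdr^2$ degrees of freedom, and relate the excess to the convex surrogate. They also emphasize the *supercritical* state $r^2>d$, where Tucker rank is of no help.

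Uniform sampling has a known obstacle at $d^{K/2}$ samples, already at rank one [6], [7]. At small rank the obstacle disappears when the positions may be chosen [8], [9]. It is therefore natural to hope that a better algorithm, a better design and cleaner data would together reach the degrees of freedom of the ring.

We show that, under a standard conjecture, this fails in the supercritical state. The contributions are as follows.

1. We prove a lower bound of $\min\{D,r^4\}^{1-o(1)}$ for all polynomial-time algorithms. It covers adaptive measurement, compression and decomposition, at noise levels down to stretched-exponentially small (Theorem 2).
2. We show that $O(K^3dr^4)$ noisy entries suffice for constant accuracy, so the exponent 4 is sharp (Theorem 1).
3. For even $K$ and a constant sampling ratio, we show that the error rate of [1] is nearly optimal among polynomial-time estimators, including its factor $r^2$ (Theorem 3).
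4. We reduce the very noisy rank-one problem of tensor PCA to nearly noiseless problems of high rank (Theorem 4).

Section II collects preliminaries, and Section III states the bounds. Section IV presents the algorithm and the hard distribution. Proofs are in the appendices.

## II. Notations and Preliminaries

### A. Notations

We write $[n]=\{1,\dots,n\}$, and use $\circ$, $\odot$ and $\otimes$ for outer, entrywise and Kronecker products. The letters $Z,Z',\dots$ denote tensors of independent $\mathcal N(0,1)$ entries, independent of all other variables. "W.h.p." means with probability $1-o(1)$. Constants $c,C>0$ may depend on parameters declared fixed.

*Efficient* means randomized polynomial time in the number of tensor entries, with advice allowed. As is customary in average-case reductions, we treat real arithmetic and Gaussian sampling as exact. The *advantage* of a test between two distributions is the absolute difference of its acceptance probabilities. The distributions are *indistinguishable* if every efficient test has advantage $o(1)$.

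### B. Tensor Preliminaries

**Definition 1 (TR rank [3]).** A tensor $T\in\mathbb R^{d\times\cdots\times d}$ of order $K$ has TR rank at most $r$ if there are $r\times r$ matrices $G_j(i)$ with
$$T(i_1,\dots,i_K)=\operatorname{Tr}\big(G_1(i_1)\cdots G_K(i_K)\big).$$
The ring is subcritical, critical or supercritical according as $r^2<d$, $r^2=d$ or $r^2>d$ [10].

The unfolding of such a tensor that separates the first $j$ modes from the rest has rank at most $r^2$. The CP rank of a tensor is the least number of outer products that sum to it.

**Lemma 1.** Fix $k\ge3$ and $\zeta>0$. An order-$k$ tensor of CP rank $R$ has TR rank $O(R^{1/2+\zeta})$.

This is a form of results of Strassen [11] and Vrana and Christandl [12]. Appendix A gives a direct proof using Behrend's sphere construction [13].

**Definition 2 (Spike).** A spike is a tensor $x_1\circ\cdots\circ x_k$ with all $x_j\in\{\pm1\}^n$. It has $m=n^k$ entries. We write $S,S_1,S_2,\dots$ for independent uniform spikes.

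Spikes form a group under $\odot$. The law of $S$ is symmetric and has identity covariance.

We use three standard facts.

- **(F1)** [14] A nonzero polynomial $P$ of degree at most $\ell$ satisfies $\mathbb P(|P(Z)|\le u\|P\|_2)\le C\ell u^{1/\ell}$, where $\|P\|_2^2=\mathbb EP(Z)^2$ and $C$ is absolute.
- **(F2)** [15] Any $s$ real polynomials of degree at most $\Delta$ in $N$ variables realize at most $(8e\Delta s)^N$ sign patterns in $\{-,0,+\}^s$.
- **(F3)** For fixed $z\in\mathbb R^m$ and $u\in(0,1)$, we have $\mathbb P(\|Z-z\|^2\le(1-u)m)\le\mathbb P(\chi_m^2\le(1-u)m)\le e^{-u^2m/4}$.

## III. Computational Limits of Noisy Tensor Ring Completion

The lower bounds use one assumption.

**A1 (Tensor PCA conjecture).** For every fixed $k\ge3$ and $\gamma>0$, no efficient test distinguishes $Z$ from $Z+m^{-1/4-\gamma}S$ with both error probabilities tending to zero along an infinite sequence of $n$.

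The planted term has Frobenius norm $n^{k/4-k\gamma}$, just below the conjectured threshold of [16]. A1 follows from the symmetric version of the conjecture with a sign prior, by restriction to an off-diagonal block. The threshold is supported by sum-of-squares and low-degree lower bounds [17], [18]. For reductions to tensor PCA, see [19], [20].

### A. The Problem Formulation

A measurement of the unknown tensor $T$ is
$$y_i=\langle T,X_i\rangle+\sigma\xi_i,\qquad \|X_i\|_F\le1, \tag{1}$$
with independent standard Gaussian $\xi_i$. In [1], each $X_i$ selects a uniformly random entry. We allow much more.

**Definition 3.** A *procedure of budget $N$* produces an array $\hat T$ in one of three ways.

1. *Completion.* It makes $N$ measurements (1), choosing each $X_i$ after seeing the earlier answers.
2. *Compression.* An encoder reads all of $T+\sigma Z$ and writes $N$ bits. A decoder computes $\hat T$ from these bits.
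3. *Decomposition.* It reads all of $T+\sigma Z$ and returns a point in the image of a prescribed polynomial map $\mathbb R^N\to\mathbb R^D$ of degree at most $D$.

The third type includes fitting a CP, Tucker, TT or TR model with $N$ parameters of unlimited precision.

Without a time limit, the degrees of freedom determine the rate. Consider rings of rank at most $r$ with $\|T\|_\infty\le\delta$, and round their entries to multiples of $\delta/N$. By (F2), only $\exp(O(Kdr^2\log(DN)))$ arrays arise, as in [21]. Given $N$ uniform entries, the standard bound for least squares over this finite class is
$$\frac{\mathbb E\|\hat T-T\|_F^2}{D}\le C(\delta^2+\sigma^2)\frac{Kdr^2\log(DN)}{N}. \tag{2}$$

### B. Non-asymptotic Upper Bound

**Theorem 1.** Let $T$ have TR rank at most $r$ and $\|T\|_\infty\le\delta$, and let $\eta\in(0,1]$. Algorithm 1 reads at most $20K^3dr^4/\eta^2$ noisy entries, at positions drawn in advance. It runs in time $\operatorname{poly}(K,d,r,1/\eta)$ and returns a tensor train of rank at most $r^2$ with
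$$\mathbb E\|\hat T-T\|_F^2/D\le\eta(\delta^2+\sigma^2).$$

The proof is in Appendix B. The algorithm treats the ring as a train and makes no other use of its structure.

### C. Computational Lower Bound

The main result says that little more can be gained.

**Theorem 2.** Assume A1 and fix $\epsilon\in(0,1)$. Consider any sequence of triples $(K,d,r)$ with $K\ge3$, $d\ge2$,
$$M:=\min\{D,r^4\}\to\infty,\qquad D\le M^{O(1)}.$$
There is an efficiently samplable random tensor $T$ of TR rank at most $r$ with the following properties.

1. W.h.p., $\|T\|_F^2=(1+o(1))D$ and $\|T\|_\infty\le2\sqrt{\log D}$.
2. If $\sigma\ge\exp(-M^{\epsilon/500})$, every efficient procedure of budget $N\le M^{1-\epsilon}$ satisfies, w.h.p.,
$$\|\hat T-T\|_F^2>(1-\epsilon)\|T\|_F^2 .$$

The proof is in Appendix E. For comparison, the zero estimator has error $\|T\|_F^2$.

**Corollary 1.** Assume A1, and let $\exp(-r^{o(1)})\le\sigma\le1$. Consider recovering rings of rank $r$ with $\|T\|_F^2\ge D/2$ and $\|T\|_\infty\le2\sqrt{\log D}$, to relative error $1/2$ with probability $0.9$.

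1. Suppose $Kd=r^{o(1)}$ and $r^4\le D\le r^{O(1)}$. Then $r^{4+o(1)}$ entries are necessary and sufficient for efficient algorithms, whereas $r^{2+o(1)}$ suffice without a time limit.
2. In the same regime, for fixed $\epsilon>0$, no efficient algorithm reaches this accuracy with a ring of rank $r^{2-\epsilon}$, even from all entries. Rank $r^2$ is attainable.
3. Suppose $K$ and $\epsilon>0$ are fixed and $d^{1+\epsilon}\le r^2\le d^{K-1-\epsilon}$. Under every design, efficient algorithms need $d^{\Omega(1)}$ times more measurements than the $Kdr^2$ degrees of freedom.

*Proof.* The upper bounds follow from (2) and Theorem 1 with $\eta=c/\log D$, by Markov's inequality. The lower bounds are instances of Theorem 2 with a sufficiently small parameter. In item 2 the budget is $Kdr^{4-2\epsilon}$. In item 3 we have $M\ge d^{\epsilon}\cdot dr^2$. ∎

The method also applies to the observation model of [1] at smaller ranks.

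**Theorem 3.** Assume A1. Fix $K\ge3$ and $\epsilon\in(0,1/4)$, and let $d\to\infty$ with $D^\epsilon\le r\le D^{1/4}$. There is a random tensor $T$ of TR rank at most $r$, with $\|T\|_\infty\le1$ w.h.p., such that every efficient estimator using $N\le D$ uniform entries at noise level $\sigma=1$ satisfies, w.h.p.,
$$\|\hat T-T\|_F^2/D\ge r^2D^{-1/2-\epsilon}.$$

The proof is in Appendix F. For even $K$ and $N=\Theta(D)$, this matches [1, Theorem 1] up to $D^\epsilon$ and a logarithm.

### D. Comparisons with Previous Work

1. *Minimax bounds.* Theorem 2 of [1] states a minimax lower bound of order $r^2Kd^{\lceil K/2\rceil}/N$. Its packing constrains only one unfolding, so it concerns a larger class than rings of rank $r$. By (2), that rate cannot hold for the rings themselves. Theorem 3 recovers it, in the stated regime, as a computational bound.

2. *Random sampling.* The hardness evidence of Barak and Moitra [6] relies on random positions. Montanari and Sun [7] suggested that the rank times $d^{K/2}$ is optimal for efficient algorithms under uniform sampling. Theorem 2 holds for every design, and at almost zero noise.

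3. *TR decomposition.* The provable algorithms of [22], [23] use nondegenerate cores with mode size at least of order $r^2$. Batselier [24] showed that TR rounding can fail to find minimal ranks. Corollary 1 shows that in the supercritical state every efficient method may have to nearly square the rank.

4. *Overcomplete tensors.* Random tensors of CP rank up to about $n^{k/2}$ can be decomposed efficiently for $k=3,4$ [25], and subexponential time goes further [26]. Hardness above this rank is known for low-degree polynomials [27]. The comparison with tensor PCA, in which the other components play the role of noise, appears as a heuristic in [26]. Theorem 4 turns it into a reduction for a suitable distribution of weights. To our knowledge, no such reduction was known for nearly noiseless tensors.

5. *Techniques.* Lemma 2 adapts the hardness amplification of Nagda and Raghavendra for planted clique [28], which builds on [29]. Using a noise operator to suppress the high-degree part of a test, followed by anticoncentration, is their idea. The new steps are the exchange of spikes for Gaussian noise and its iteration across scales. Algorithm 1 is a sampled version of TT-SVD [2], in the spirit of sequential tomography [30].

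## IV. Algorithms and Reductions

### A. Sampled Tensor Train Algorithm

Below, $y(x)$ is a fresh noisy observation of the entry $T(x)$, and $e_i$ is a coordinate vector of $\mathbb R^d$.

**Algorithm 1.** Set $n_1=dr^2$, $n_2=\lceil9K^2r^2/\eta^2\rceil$ and $\Phi_0=1$. Once $\Phi_{j-1}$ is known, define
$$\Psi_j(i_1,\dots,i_j)=\sqrt d\;\Phi_{j-1}(i_1,\dots,i_{j-1})\otimes e_{i_j}.$$
For $j=1,\dots,K-1$:

1. Draw $n_2$ uniform suffixes $z\in[d]^{K-j}$.
2. For each suffix form two independent vectors $\hat c,\hat c'$. Each is the average of $\Psi_j(x)y(x,z)$ over $n_1$ uniform prefixes $x\in[d]^j$.
3. Let $\hat\Sigma_j$ be the average of $(\hat c\hat c'^{\top}+\hat c'\hat c^{\top})/2$ over the suffixes.
4. Let $U_j$ contain orthonormal eigenvectors for the $r^2$ largest eigenvalues of $\hat\Sigma_j$, or for all of them if there are fewer. Set $\Phi_j=U_j^\top\Psi_j$.

Finally, average $\Psi_K(x)y(x)$ over $2n_1n_2$ uniform positions to get $\hat c$, and return $\hat T=\hat c^\top\Psi_K$.

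### B. Exchanging Spikes for Noise

Fix $k\ge3$ and $\gamma\in(0,1/20)$, and put
$$t=m^{-1/4-3\gamma}.$$
We want to replace more than $t^{-2}$ weak spikes by noise, one at a time. A1 does not permit this directly. Each spike can be detected with inverse-polynomial advantage, and these advantages add up. Matching moments removes the difficulty.

Call a random tensor $V$ *admissible* if it is efficiently samplable, $V\odot s$ has the law of $V$ for every spike $s$, and every entry satisfies $\mathbb P(|V_i|>u)\le2e^{-u^2/2}$.

**Lemma 2.** Assume A1 and fix $\ell\ge1$. Let $A$ and $B$ be admissible, with equal mixed moments of all orders at most $\ell$. For all large $n$, any given efficient test has advantage at most $m^{-\gamma\ell}$ between $Z+tA$ and $Z+tB$.

Write $V_b=b^{-1/2}(S_1+\dots+S_b)$.

**Lemma 3.** For every even $\ell\ge2$ and every $\kappa\in(0,1)$, there are a constant $b_*$ and admissible tensors $A,B$ with equal mixed moments of all orders at most $\ell$, such that:

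1. $A$ is a mixture of the $V_b$ with $b\le b_*$.
2. $B$ is a mixture of these $V_b$ and of $Z$, in which $Z$ has weight at least $1-\kappa$.

Both lemmas are proved in Appendix C. Together they say that, in the presence of noise, a suitable tensor of constant rank looks like slightly more noise.

### C. Noise Amplification

The apparent noise can in turn hide larger spikes. About $t^{-2}$ exchanges double its amplitude, so a tiny seed grows exponentially.

**Theorem 4.** Assume A1. Fix $k\ge3$, $\gamma\in(0,1/20)$ and $\beta\in(0,1)$. There are numbers $0<a_0\le2^{-m^\gamma}$ and efficiently samplable random tensors $T_0,W$ of order $k$ and side $n$ such that:

1. $T_0$ has CP rank $O(m^{1/2+7\gamma})$.
2. W.h.p., $\|T_0\|_F^2=(1+o(1))m$ and $\|T_0\|_\infty\le2\sqrt{\log m}$.
3. $T_0+a_0Z$ is indistinguishable from $W+\sqrt{1-\beta}\,Z$.

The proof is in Appendix D. Independent noise on $m$ entries cannot be recovered from $o(m)$ measurements, and Lemma 1 places $T_0$ in a ring of rank about $m^{1/4}$. This is the origin of the exponent 4.

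## V. Conclusions

Under the tensor PCA conjecture, the saving of rings over trains is unavailable to efficient algorithms in the worst case when the modes are small. Adaptive designs, very low noise and other output formats do not restore it.

Three questions remain open. The upper and lower bounds differ by a factor of about $K^3d$, which matters for large modes. The hard distribution is specially constructed, so the results do not cover rings with independent Gaussian cores. Finally, the reduction needs a positive seed of noise and says nothing about exact arithmetic at $\sigma=0$.

## Appendix A: Proof of Lemma 1

Fix an integer $q\ge2$ with $q/(2q-2)\le1/2+\zeta$, and let $p=\lceil(qR)^{1/(2q-2)}\rceil$. Squared lengths of points of $[p]^q$ take at most $qp^2$ values. Hence some set $\Gamma\subset[p]^q$ of at least $p^{q-2}/q$ points lies on one sphere. Give the $R$ outer products distinct labels $(u,v)\in[p]^q\times\Gamma$.

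Index each bond by $[kp]^q$. For a label $(u,v)$, set $z_j=u+(j-1)v$ for $j\in[k]$. Store the $j$th factor of that outer product at position $(z_j,z_{j+1})$ of core $j$ if $j<k$, and at position $(z_k,z_1)$ if $j=k$. A position determines its label, so there are no conflicts. All other positions are zero.

A nonzero term of the trace has $z_{j+1}-z_j=v_j$ for $j<k$ and $z_k-z_1=(k-1)v_k$, with all $v_j\in\Gamma$. Thus $v_k$ is the average of $v_1,\dots,v_{k-1}$. Strict convexity of the ball forces all $v_j$ to agree, and then all cores carry the same label. The ring therefore equals the given sum, and its rank is $(kp)^q=O(R^{1/2+\zeta})$. ∎

## Appendix B: Proof of Theorem 1

Use $L^2$ norms for the uniform measure, and put $\nu=\delta^2+\sigma^2$. By induction, the coordinates of each $\Psi_j$ and each $\Phi_j$ are orthonormal, and $\Psi_j$ has at most $n_1$ of them.

Condition on the steps before $j<K$. Define
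$$c(z)=\mathbb E_x\Psi_j(x)T(x,z),\qquad \Sigma_j=\mathbb E_z\,c(z)c(z)^\top .$$
The vectors $c(z)$ are linear images of the columns of an unfolding, so $\operatorname{rank}\Sigma_j\le r^2$. Bessel's inequality gives $\|c(z)\|\le\delta$.

Given $z$, the vectors $\hat c,\hat c'$ are independent with mean $c(z)$. Each has expected squared norm at most $\delta^2+\nu\,\mathbb E\|\Psi_j\|^2/n_1\le2\nu$. Hence
$$\mathbb E\|\hat\Sigma_j-\Sigma_j\|_F^2\le4\nu^2/n_2.$$

Let $\hat P=U_jU_j^\top$, and let $P$ be an orthogonal projector of the same rank whose range contains that of $\Sigma_j$. Since $\langle\hat P,\hat\Sigma_j\rangle\ge\langle P,\hat\Sigma_j\rangle$,
$$\lambda_j:=\operatorname{Tr}\Sigma_j-\langle\hat P,\Sigma_j\rangle\le\langle P-\hat P,\Sigma_j-\hat\Sigma_j\rangle\le\sqrt2\,r\,\|\hat\Sigma_j-\Sigma_j\|_F .$$
Therefore $\mathbb E\lambda_j\le3\nu r/\sqrt{n_2}\le\eta\nu/K$.

The spaces $\operatorname{span}(\Phi_j)\otimes L^2([d]^{K-j})$ decrease with $j$. At step $j$, the squared norm of the projection of $T$ onto them drops by exactly $\lambda_j$. The last space is $\operatorname{span}(\Psi_K)$, and the final average estimates the projection onto it with mean squared error at most $\nu/(2n_2)\le\eta\nu/K$. Pythagoras' theorem gives total error at most $\eta\nu$. The number of entries read is $2Kn_1n_2\le20K^3dr^4/\eta^2$. ∎

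## Appendix C: Proof of Lemmas 2 and 3

### A. Proof of Lemma 2

Put $\rho=m^{-\gamma}$ and $\theta=m^{-1/4-\gamma}$, so that $t=\theta\rho^2$. Suppose that an efficient test has advantage greater than $\rho^\ell$ for infinitely many $n$. Let $F:\mathbb R^m\to[0,1]$ be its acceptance probability. We construct a test that distinguishes $Z$ from $Z+\theta S$.

*The statistic.* For $v\in[-1,1]^m$, define
$$(\mathcal U_vF)(y)=\mathbb E\,F\big(v\odot y+\sqrt{1-v^2}\odot Z'\big),$$
with the square and root taken entrywise. The orthonormal Hermite polynomials satisfy $\mathcal U_vh_\alpha=v^\alpha h_\alpha$.

For $V\in\{A,B\}$, let $\bar V=\rho^2V$ if $\|V\|_\infty\le1/\rho$, and $\bar V=0$ otherwise. Then $\|\bar V\|_\infty\le\rho$. The second case has probability at most $p:=2m\exp(-m^{2\gamma}/2)$, which is smaller than every inverse power of $m$. Define
$$G=\mathbb E_A\,\mathcal U_{\bar A}F-\mathbb E_B\,\mathcal U_{\bar B}F .$$

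*Null case.* The Hermite coefficient of $G$ at $\alpha$ equals that of $F$ times $\mathbb E\bar A^\alpha-\mathbb E\bar B^\alpha$. For $|\alpha|\le\ell$, this factor is $O(\sqrt p)$, by moment matching, Cauchy–Schwarz and the tail bound on the entries. For $|\alpha|>\ell$, its absolute value is at most $2\rho^{\ell+1}$. Since $\|F\|_2\le1$, for large $n$ we get
$$\|G\|_2\le2\rho^{\ell+1}. \tag{3}$$

*Planted case.* Fix a spike $s$, and set $F_v(y)=F(y+\theta v\odot s)$. Then
$$(\mathcal U_vF)(Z+\theta s)=(\mathcal U_vF_v)(Z).$$
The function $F_v$ also takes values in $[0,1]$. So when $\|v\|_\infty\le\rho$, the part of $\mathcal U_vF_v$ of Hermite degree above $\ell$ has norm at most $\rho^{\ell+1}$. Averaging over $v=\bar A$ and $v=\bar B$ gives
$$G(Z+\theta s)=P(Z)+E(Z),\qquad\deg P\le\ell,\quad \mathbb EE(Z)=0,\quad\|E\|_2\le2\rho^{\ell+1}. \tag{4}$$

The operator $\mathcal U_v$ preserves Gaussian means, and $\bar V\odot s$ has the law of $\bar V$. Hence
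$$\mathbb EP(Z)=\mathbb EF(Z+\theta\bar A)-\mathbb EF(Z+\theta\bar B).$$
We have $\theta\bar V=tV$ except with probability $p$. It follows that $\|P\|_2\ge|\mathbb EP(Z)|\ge\rho^\ell-2p\ge\rho^\ell/2$.

*The test.* Let $\tau=\rho^{\ell+1/2}$. By (3), $\mathbb P(|G(Z)|>\tau)\le4\rho$. By (4) and (F1), uniformly in $s$,
$$\mathbb P(|G(Z+\theta s)|\le3\tau)\le\mathbb P(|P(Z)|\le4\tau)+\mathbb P(|E(Z)|>\tau)\le C\ell(8\sqrt\rho)^{1/\ell}+4\rho=o(1).$$

On input $y$, estimate each of the two terms of $G(y)$ by $\lceil\tau^{-3}\rceil$ independent runs of the given test. This takes polynomial time. By Chebyshev's inequality, the total error is at most $\tau$ w.h.p. Declare a spike when the estimate exceeds $2\tau$ in absolute value. Both error probabilities tend to zero along the infinite sequence, contradicting A1. ∎

### B. Proof of Lemma 3

Let $\ell=2L$. A joint cumulant of order $j$ of $V_b$ equals $b^{1-j/2}$ times the corresponding cumulant of $S$. The odd cumulants vanish, and the covariance is the identity. By the moment–cumulant formula, for $|\alpha|\le\ell$ the moment $\mathbb EV_b^\alpha$ is a polynomial in $1/b$ of degree at most $L-1$. Its constant term is the sum over pairings, which is $\mathbb EZ^\alpha$.

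Take an integer $Q\ge2$ and nodes $b_j=Q^j$ for $j\in[L]$. Lagrange interpolation at $1/b=0$ gives
$$\mathbb EZ^\alpha=\sum_{j=1}^Lw_j\,\mathbb EV_{b_j}^\alpha,\qquad w_j=\prod_{i\ne j}\frac1{1-Q^{i-j}},\qquad\sum_jw_j=1. \tag{5}$$

As $Q\to\infty$, we have $w_L\to1$ and $w_j\to0$ for $j<L$. Write $w_j^\pm$ for the positive and negative parts. Choose $Q$ so that $\omega:=\sum_jw_j^-\le\kappa$, and set $b_*=Q^L$.

Let $A$ be $V_{b_j}$ with probability $w_j^+/(1+\omega)$. Let $B$ be $Z$ with probability $1/(1+\omega)$, and $V_{b_j}$ with probability $w_j^-/(1+\omega)$. Equation (5) says that their moments agree. Invariance follows from the group property of spikes and the symmetry of $Z$. The tail bound is Hoeffding's inequality. ∎

## Appendix D: Proof of Theorem 4

*Construction.* Take $A,B$ from Lemma 3 with $\ell\ge1/\gamma$ and $\kappa=\beta/4$. Put
$$H=\lceil m^\gamma\rceil,\qquad J=\lceil8/t^2\rceil,\qquad a_h=2^ha_0\quad(0\le h<H),$$
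where $a_0$ is defined by $Jt^2\sum_ha_h^2=1$. Then $8a_{H-1}^2\le1$, so every $a_h\le1$ and $a_0\le2^{-H}$. With independent copies $A_{h,j}$ of $A$, define
$$T_0=\sum_{h=0}^{H-1}\sum_{j=1}^Jt\,a_hA_{h,j}.$$
Its CP rank is at most $b_*HJ=O(m^{1/2+7\gamma})$, which proves item 1. Note that $HJ=o(m)$.

*Norms.* For fixed coefficients with $\sum_ic_i^2=1$,
$$\Big\|\sum_ic_iS_i\Big\|_F^2=m+2\sum_{i<j}c_ic_j\langle S_i,S_j\rangle. \tag{6}$$
The inner products are centered and uncorrelated, each with variance $m$. So (6) has mean $m$ and variance at most $2m$. By Hoeffding's inequality, all entries of the sum are at most $2\sqrt{\log m}$ in absolute value, except with probability $2/m$. Given the mixture components of the $A_{h,j}$, the tensor $T_0$ is such a sum. This proves item 2.

*Hybrids.* Order the $HJ$ summands by increasing $h$. Let $Y_i$ be obtained from $T_0+a_0Z$ by replacing the first $i$ copies of $A$ with independent copies of $B$. Call a replaced summand *Gaussian* if its mixture component is $Z$.

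Suppose summand $i$ lies at scale $h$. Condition on which earlier summands are Gaussian, on the values of the other earlier summands, and on all later summands. Then $Y_{i-1}$ and $Y_i$ have the laws of
$$W_i+\sqrt{v_i}\,Z+t\,a_hV,\qquad V=A\text{ and }V=B\text{ respectively}. \tag{7}$$
Here $W_i$ is the sum of the conditioned values. The number $v_i$ is the total variance of the seed and the earlier Gaussian summands.

If $h=0$, then $v_i\ge a_0^2$. If $h>0$, each summand at scale $h-1$ is Gaussian independently with probability at least $3/4$. Except with probability $e^{-J/8}$, at least half of them are, and then
$$v_i\ge\tfrac12Jt^2a_{h-1}^2\ge4a_{h-1}^2=a_h^2 .$$
Whenever $v_i\ge a_h^2$, the efficient map
$$Y\longmapsto W_i+a_hY+\sqrt{v_i-a_h^2}\;Z'$$
sends $Z+tV$ to (7).

Now let an efficient test have advantage $\Delta$ between $Y_0$ and $Y_{HJ}$. Build a new test as follows. Choose $i$ uniformly, sample $(W_i,v_i)$, and reject if $v_i<a_h^2$. Otherwise apply the map and run the given test. By telescoping, the new test has advantage at least $\Delta/(HJ)-e^{-J/8}$ between $Z+tA$ and $Z+tB$. Lemma 2 bounds this by $1/m$. Hence $\Delta=o(1)$.

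*The last hybrid.* We can write $Y_{HJ}=W'+\sqrt v\,Z$, with $(W',v)$ independent of $Z$. The variable $v$ is $a_0^2$ plus the sum of $t^2a_h^2$ over the Gaussian summands. Its mean is at least $1-\beta/4$, and its variance is at most $Jt^4\sum_ha_h^4\le t^2$. Thus $v\ge1-\beta$ w.h.p.

Set $W=W'+\sqrt{\max\{v-1+\beta,0\}}\,Z'$. Then $Y_{HJ}$ is within total variation distance $o(1)$ of $W+\sqrt{1-\beta}\,Z$. This proves item 3. ∎

## Appendix E: Proof of Theorem 2

*Step 1: the ring.* Let $k_0=\lceil32/\epsilon\rceil$. Take $k=K$ if $K\le k_0^2$, and $k=k_0$ otherwise. There are finitely many possibilities, so we may treat $k$ as fixed. Put
$$b=\lfloor K/k\rfloor,\qquad n=\lfloor M^{(1-\epsilon/2)/k}\rfloor,\qquad m=n^k=(1-o(1))M^{1-\epsilon/2}.$$
Then $D\le m^{O(1)}$ and $N\log D=o(m)$. In both cases $b\ge(1-1/k_0)K/k$. Hence $d^b\ge M^{(1-\epsilon/32)/k}$, and $d^b/n\to\infty$.

Divide the first $kb$ modes into $k$ consecutive blocks. Read each block as an integer in base $d$ and reduce it modulo $n$. This defines a map $\pi:[d]^K\to[n]^k$, all of whose fibers have size $(1+o(1))D/m$. For an order-$k$ tensor $X$, let $(\mathcal LX)(x)=X(\pi(x))$.

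Take $T_0,W,a_0$ from Theorem 4 with $\gamma=\epsilon/200$ and $\beta=\epsilon/4$, and set $T=\mathcal LT_0$. The norm bounds follow at once. By Lemma 1 with $\zeta=\gamma$, the tensor $T_0$ has TR rank $r_0=O(m^{1/4+\epsilon/40})$.

If $k=K$, then $T$ has TR rank at most $r_0$. Otherwise, let the bonds inside a block carry the original bond index together with the running residue modulo $n$. The last mode of the block applies the original core, and unused modes receive identity cores. This gives TR rank at most $nr_0$, where $n\le M^{\epsilon/32}$. In both cases the rank is
$$O\big(M^{\epsilon/32+(1-\epsilon/2)(1/4+\epsilon/40)}\big)=o(M^{1/4}),$$
which is at most $r$ for large $M$.

*Step 2: a test.* Given an efficient procedure of budget $N$ and an input $X$, run the procedure on the tensor $\mathcal LX$, simulating its noise. Accept if
$$\|\hat T-\mathcal LX\|_F^2\le(1-\epsilon/2)D. \tag{8}$$
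This test runs in time polynomial in $m$.

*Step 3: the input $X=T_0+a_0Z$.* Let $p_*$ be the probability that the procedure, run on $T$, achieves $\|\hat T-T\|_F^2\le(1-\epsilon)\|T\|_F^2$.

W.h.p., $\|\mathcal LX-T\|_F\le2a_0\sqrt D$. Condition on such a pair $(T,X)$. By the chain rule, the Kullback–Leibler divergence between the observations generated from $T$ and from $\mathcal LX$ is at most $2a_0^2D^2/\sigma^2$, for all three types of procedure. This is $o(1)$, because $m^\gamma\ge M^{\epsilon/400}$ for large $M$.

By Pinsker's inequality, the two runs can be coupled to agree w.h.p. The triangle inequality then shows that (8) holds with probability at least $p_*-o(1)$.

*Step 4: the input $X=W+\sqrt{1-\beta}\,Z$.* Condition on $W$ and on the internal randomness of the procedure. Let $\hat X$ consist of the averages of $\hat T$ over the fibers of $\pi$, and put $\hat Z=(\hat X-W)/\sqrt{1-\beta}$. By Jensen's inequality, (8) implies, for large $M$,
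$$\|\hat Z-Z\|_F^2\le(1+o(1))\frac{1-\epsilon/2}{1-\epsilon/4}\,m\le(1-\epsilon/4)m. \tag{9}$$
We show that (9) has probability $o(1)$ for each type of procedure.

- *Completion.* Condition also on the measurement noise. Each answer then reveals one linear functional of $Z$, determined by the earlier answers. By induction, given all answers, the component of $Z$ orthogonal to these functionals is standard Gaussian in dimension at least $m-N=(1-o(1))m$. The tensor $\hat Z$ is now fixed, so (F3) applies in that subspace.

- *Compression.* The tensor $\hat Z$ lies in a fixed set of size at most $2^N=e^{o(m)}$. Apply (F3) and a union bound.

- *Decomposition.* W.h.p. $\|Z\|_F\le2\sqrt m$, and then (9) forces $\|\hat Z\|_\infty\le m$. Round its entries down to multiples of $1/m$, which moves it by at most $m^{-1/2}$. The result is determined by the signs of the polynomials $\hat Z_i-j/m$ in the $N$ parameters, for $i\in[m]$ and $|j|\le m^2$. By (F2), it lies in a fixed set of size $e^{O(N\log D)}=e^{o(m)}$. Apply (F3) with $u=\epsilon/8$ and a union bound.

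The test therefore has advantage at least $p_*-o(1)$. Theorem 4 gives $p_*=o(1)$. ∎

## Appendix F: Proof of Theorem 3

*Construction.* Take $k=K$, $n=d$, $m=D$ and $\gamma=\epsilon/20$. Take $A,B$ from Lemma 3 with $\ell\ge1/\gamma$ and $\kappa=1/10$. Put
$$J=\lceil r^2D^{-\epsilon/2}\rceil,\qquad\Lambda=\lceil\log D\rceil+1,\qquad v=Jt^2/\Lambda,$$
$$T=\frac t{\sqrt\Lambda}\sum_{j=1}^JA_j,\qquad T'=\frac t{\sqrt\Lambda}\sum_{j=1}^JB_j .$$
Then $J\to\infty$, $vD\to\infty$ and $\Lambda v\to0$. For large $d$ we also have $v/2\ge r^2D^{-1/2-\epsilon}$.

Lemma 1 with $\zeta=\epsilon/4$ bounds the TR rank of $T$ by $O(rD^{-\epsilon/8})\le r$. By the norm estimates in Appendix D, w.h.p. $\|T\|_F^2=(1+o(1))vD$ and $\|T\|_\infty\le2\sqrt{v\log D}\le1$.

Replace the summands one at a time, as in Appendix D. Lemma 2 shows that $Z+\sqrt\Lambda\,T$ and $Z+\sqrt\Lambda\,T'$ are indistinguishable, since the total advantage is at most $J/D=o(1)$.

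*A test.* Given an input $X$, form
$$Y_i=\frac X{\sqrt\Lambda}+Z_i-\frac1\Lambda\sum_{j=1}^\Lambda Z_j,\qquad i\in[\Lambda].$$
Conditionally on the signal, these are independent observations of it with unit Gaussian noise. The probability that some entry is sampled $\Lambda$ times is at most $D/\Lambda!=o(1)$. So w.h.p. we can supply the estimator from $Y_1,\dots,Y_{\Lambda-1}$, using a new copy at each repeated position. Accept if
$$\Xi:=2\langle\hat T,Y_\Lambda\rangle-\|\hat T\|_F^2\ge vD/4 .$$

*Signal $T$.* Here
$$\Xi=\|T\|_F^2-\|\hat T-T\|_F^2+2\langle\hat T,Y_\Lambda-T\rangle.$$
If $\|\hat T-T\|_F^2\le vD/2$, the last term is conditionally Gaussian with variance $O(vD)$. The test then accepts, outside an event of probability $o(1)$.

*Signal $T'$.* Given the mixture components, write $T'=W+\sqrt{v'}Z'$, where $v'\le v$ and $W$ collects the non-Gaussian summands. W.h.p. there are at most $J/8$ of them, and (6) gives $\|W\|_F^2\le(1/8+o(1))vD$.

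Condition further on $W$, on $Y_1,\dots,Y_{\Lambda-1}$ and on $\hat T$. Then $Y_\Lambda$ is Gaussian with covariance at most $2I$ and mean $W+\mu$, where $\mu$ is the posterior mean of $\sqrt{v'}Z'$. We have $\mathbb E\|\mu\|_F^2\le\Lambda v^2D=o(vD)$. For a centered Gaussian $\xi$ of variance at most 2, it follows that
$$\Xi\le2\|\hat T\|_F\big(\|W+\mu\|_F+|\xi|\big)-\|\hat T\|_F^2\le\big(\|W+\mu\|_F+|\xi|\big)^2.$$
The right side is at most $(1/8+o(1))vD$ w.h.p., so the test rejects w.h.p.

Indistinguishability now forces $\mathbb P(\|\hat T-T\|_F^2\le vD/2)=o(1)$. ∎
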